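\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tQ}{\widetilde{Q}}
\DeclareMathOperator{\var}{var}

\title{Total variation between extreme-value copulas,\\ with semiparametric models in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

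\begin{document}
\maketitle

\begin{abstract}
Fern\'andez Serrano built bivariate extreme-value copulas from unconstrained splines. He proved that bounded convergent spline sequences give uniformly convergent copulas with compactly convergent partial derivatives. We replace this sufficient condition by a two-sided estimate in total variation, valid for all extreme-value copulas in every dimension $d$. If $\rho$ is the setwise distance between two censored exponent measures, then the total variation distance between the copulas lies between $\rho/(7d)$ and $(1+1/2+\dots+1/d)\rho$. The first constant is optimal up to a factor of $7$, and the second up to an additive $1/d$. For the bivariate construction, it follows that the copulas converge in total variation if and only if the underlying densities do, with a linear rate when the limit density has bounded variation. We also give an unconstrained spline construction in any dimension and bound its error from both sides. For both constructions, the total variation closure of the spline models is exactly the set of absolutely continuous extreme-value copulas.

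\medskip
\noindent\emph{Keywords:} extreme-value copula, semiparametric model, spectral measure, total variation distance, Williamson's transform.

\noindent\emph{2020 MSC:} Primary 62H05, 60G70; Secondary 60E15.
\end{abstract}

\section{Introduction}

Let $d\ge2$ and let $\Delta=\{w\in[0,1]^d:\sum_jw_j=1\}$. A $d$-variate extreme-value copula (EVC) is a function of the form
\begin{equation}\label{eq:evc}
C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad
\ell(y)=\int_\Delta\max_j(w_jy_j)\,H(dw),
\end{equation}
where the \emph{spectral measure} $H$ is a Borel measure with $\int w_j\,dH=1$ for all $j$~\cite{GS}. The copula determines $H$. For $d=2$, the Pickands function is $A(t)=\ell(t,1-t)$. If $(1-t,t)\in\Delta$ is identified with $t$, the right derivative of $A$ is $H([0,t])-1$. Hence $H$ agrees on $(0,1)$ with the measure $A''$.

Fern\'andez Serrano~\cite{FS} removes the constraints on $A$ by mapping each probability density function (pdf) $f$ on $[0,1]$ to a bivariate EVC $C_f$, and then taking $\log f$ to be a spline. His convergence theorem~\cite[Propositions 2--4 and Corollary 2]{FS} concerns uniformly bounded zero-integral cubic splines that converge in $L^2$. It states that their copulas converge uniformly and that the first partial derivatives converge compactly.

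That theorem is bivariate and gives no converse. It also does not reach the metric used in the second simulation experiment of~\cite{FS}, namely the total variation distance (TVD)
\[
\TV(C,\tC)=\sup_B\,\lvert\PP(U\in B)-\PP(\widetilde U\in B)\rvert,\qquad U\sim C,\quad \widetilde U\sim\tC,
\]
where $B$ runs over the Borel sets. This paper determines $\TV(C,\tC)$, up to constants depending on $d$, for every pair of EVCs. Throughout, $\|\mu\|$ is the full variation norm of a signed measure, and a tilde marks the objects attached to $\tC$.

\paragraph{Related work}
Kasper, Fuchs and Trutschnig~\cite[Theorem 5.1]{KFT} show that pointwise convergence of bivariate EVCs is equivalent to weak convergence of almost all conditional distributions. Convergence in TVD is strictly stronger, since singular EVCs are pointwise limits of absolutely continuous ones.

In any dimension, Costac\`eque and Decreusefond~\cite{CD1} bound Kolmogorov and Wasserstein distances between max-stable laws by Stein's method. Hashorva~\cite[Theorem 3.1]{Has} proves a dimension-free Kolmogorov bound, which in our notation gives $\|C-\tC\|_\infty\le\|H-\tH\|/(2e)$.

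The closest result on TVD that we know is due to Padoan and Rizzelli~\cite[Section C.2]{PR}. They work with spectral measures made of an interior density and vertex masses. For $d=2$ they obtain a general Lipschitz property of the map from $H$ to the max-stable density. Dombry, Engelke and Oesting~\cite{DEO} characterize the max-stable laws that have a density. We have found no earlier two-sided estimate of the TVD between arbitrary EVCs, and no necessary and sufficient spectral condition for convergence in it.

\paragraph{Goals}
We improve the convergence theorem of~\cite{FS} as follows.
\begin{itemize}
\item[$\diamond$] For all EVCs, including singular ones, the TVD is equivalent to a norm of $H-\tH$, with constants of optimal order in $d$ (Theorem~\ref{thm:main}). This is our main result. It gives dimension-free upper bounds with best possible constants, and an exact criterion for convergence.
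\item[$\diamond$] The map $f\mapsto C_f$ is a homeomorphism onto its image for the TVD. It satisfies a Lipschitz bound at every $f$ of bounded variation (Theorem~\ref{thm:williamson}).
\item[$\diamond$] An unconstrained spline construction exists in every dimension, with upper and lower error bounds (Theorem~\ref{thm:splines}).
\item[$\diamond$] The copulas that either construction approximates in TVD are identified exactly (Theorem~\ref{thm:closure}).
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:method} sets up the constructions and states the theorems. Section~\ref{sec:results} tests the constants on explicit families. Section~\ref{sec:discussion} comments on scope and limitations, and Section~\ref{sec:conclusions} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Method}\label{sec:method}

\subsection{Construction}

We recall the bivariate model, give a counterpart in dimension $d$, and define the distance that governs both.

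\subsubsection{Williamson's transform}

For a pdf $f$ on $[0,1]$, put
\begin{equation}\label{eq:williamson}
W_f(x)=\int_x^1\Bigl(1-\frac xr\Bigr)f(r)\,dr,\qquad
\tau_f(x)=\frac{1+x-W_f(x)}2.
\end{equation}
The function $\tau_f$ is a concave increasing bijection of $[0,1]$ with slope at least $1/2$. Its inverse $\xi_f$ is convex with slope in $[0,2]$. Therefore
\[
A_f(t)=1-t+\xi_f(t)
\]
is convex and lies between $\max(t,1-t)$ and $1$, so it is a Pickands function. Its copula is the $C_f$ of~\cite{FS}. The spline model there takes $f=e^p/\int_0^1e^p$, where $p$ is a spline with zero integral.

\subsubsection{Zero-moment splines}

For $d\ge3$, convexity and the boundary inequalities no longer characterize Pickands functions~\cite{GS}, so we model $H$ directly. Let $\sigma$ be $d$ times the uniform probability on $\Delta$. It is a spectral measure. We call $h$ a \emph{spectral density} if $h\sigma$ is a spectral measure. Let $\cL$ be the $d$-dimensional space of functions $w\mapsto\lambda\cdot w$ on $\Delta$, which contains the constants. The zero-integral condition is replaced by $d$ zero-moment conditions:
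\[
\cP=\Bigl\{p\in L^1(\sigma):\ e^p\in L^1(\sigma),\ \int pL\,d\sigma=0\text{ for all }L\in\cL\Bigr\}.
\]

\begin{proposition}\label{prop:tilt}
For each $p\in\cP$ there is exactly one $L_p\in\cL$ such that $h_p=e^{p+L_p}$ is a spectral density. It minimizes the strictly convex function
\[
\Phi_p(L)=\int(e^{p+L}-L)\,d\sigma,\qquad L\in\cL.
\]
The map $p\mapsto h_p$ is a bijection from $\cP$ onto the spectral densities with integrable logarithm. On every finite-dimensional linear space of bounded functions in $\cP$, the map $p\mapsto L_p$ is smooth.
\end{proposition}

We write $C^p$ for the EVC with spectral measure $h_p\sigma$. If $p$ is expanded in a basis of zero-moment splines, every coefficient vector gives a valid EVC, and different vectors give different EVCs. Meeting moment constraints by exponential tilting is classical~\cite{Csi}. De Carvalho and Davison~\cite{dCD} use tilting to link several spectral measures.

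\subsubsection{Censoring}

Operations and inequalities on vectors are componentwise, $\wedge$ denotes the minimum, and $\one=(1,\dots,1)$. Let $\Lambda$ be the image of $dr\otimes H$ on $(0,\infty)\times\Delta$ under $(r,w)\mapsto r/w$, with $r/0=\infty$. This is the \emph{exponent measure} on the exponential scale. For $t>0$ and $y\in(0,\infty)^d$,
\begin{equation}\label{eq:lambda}
\Lambda(tB)=t\Lambda(B),\qquad \Lambda\{z:z_j<y_j\text{ for some }j\}=\ell(y).
\end{equation}
Let $Y$ be the componentwise minimum of the points of a Poisson process with intensity $\Lambda$. Then $\PP(Y\ge y)=e^{-\ell(y)}$, each $Y_j$ is standard exponential, and $e^{-Y}\sim C$. This is the usual Poisson representation~\cite[Chapter 5]{Res}.

\begin{definition}\label{def:rho}
The \emph{censored exponent measure} of $C$ is
\[
\Gamma(B)=\Lambda\{z:z\wedge\one\in B\},\qquad B\subset(0,1]^d\setminus\{\one\}\ \text{Borel}.
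\]
For two EVCs, we set $\rho(C,\tC)=\sup_B|\Gamma(B)-\widetilde\Gamma(B)|$.
\end{definition}

The mass of $\Gamma$ is the extremal coefficient $\theta=\ell(\one)\in[1,d]$. Up to a change of margins, $\Gamma/\theta$ is a multivariate generalized Pareto law~\cite{RT} whose non-extreme coordinates are censored. Unlike $C$, the measure $\Gamma$ depends linearly on $H$.

\subsection{Properties}

\subsubsection{Total variation}

Let $\kappa_d=1+1/2+\dots+1/d$.

\begin{theorem}\label{thm:main}
Any two $d$-variate EVCs satisfy
\begin{equation}\label{eq:main}
\frac{\rho(C,\tC)}{7d}\ \le\ \frac{2\rho(C,\tC)}{7(\theta+\tilde\theta)}\ \le\ \TV(C,\tC)\ \le\ \kappa_d\,\rho(C,\tC).
\end{equation}
The factor $\kappa_d$ cannot be replaced by a number smaller than $\kappa_{d-1}$, and $1/(7d)$ cannot be replaced by a number larger than $1/d$. This remains so if only pairs with $\rho$ below a given positive threshold are considered.
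\end{theorem}

The proof also gives upper bounds that do not involve the dimension.

\begin{corollary}\label{cor:spectral}
Any two $d$-variate EVCs satisfy
\[
\TV(C,\tC)\le\frac12\|H-\tH\|
\qquad\text{and}\qquad
\TV(C,\tC)\le2\int_\Delta\bigl(1-\max_jw_j\bigr)\,|H-\tH|(dw).
\]
The constants $1/2$ and $2$ are best possible for every $d\ge2$.
\end{corollary}

The first inequality is the TVD counterpart of Hashorva's Kolmogorov bound. To get a two-sided estimate in terms of spectral measures, we look at all margins. For $J\subset\{1,\dots,d\}$ with $|J|\ge2$, let $H_J$ be the spectral measure of the $J$-margin of $C$, which lives on the unit simplex $\Delta_J$ of $\mathbb R^J$. Put
\[
D_J=\int_{\Delta_J}\min_{j\in J}w_j\ |H_J-\tH_J|(dw).
\]

\begin{corollary}\label{cor:margins}
Any two $d$-variate EVCs satisfy
\begin{equation}\label{eq:margins}
\max_{|J|\ge2}\frac{D_J}{14|J|}\ \le\ \TV(C,\tC)\ \le\ \sum_{|J|\ge2}2^{|J|-1}D_J.
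\end{equation}
Consequently, EVCs $C_n$ converge to $C$ in TVD if and only if $|H_{n,J}-H_J|(K)\to0$ for every $J$ with $|J|\ge2$ and every compact $K$ in the relative interior of $\Delta_J$. For $d=2$,
\begin{equation}\label{eq:bivariate}
\frac D{28}\le\TV(C,\tC)\le2D,\qquad D=\int_{(0,1)}\min(t,1-t)\,|A''-\widetilde A''|(dt).
\end{equation}
\end{corollary}

\subsubsection{Convergence}

We return to the bivariate model~\eqref{eq:williamson}. Let $\var f$ denote the variation of a function $f$ on $[0,1]$.

\begin{theorem}\label{thm:williamson}
Let $f$, $g$ and $f_1,f_2,\dots$ be arbitrary pdfs on $[0,1]$.
\begin{enumerate}
\item[(i)] $\TV(C_{f_n},C_f)\to0$ if and only if $\|f_n-f\|_1\to0$.
\item[(ii)] If $V=\sup f+\var f$ is finite, then $\TV(C_f,C_g)\le36V^2\|f-g\|_1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:williamson} contains~\cite[Corollary 2]{FS}. Under the hypotheses there, $\|f_n-f\|_1\to0$ by~\cite[Proposition 4]{FS}, so the copulas converge in TVD and hence uniformly. Moreover, $f$ is bounded away from zero, so $A_f'$ increases continuously from $-1$ to $1$. The monotone functions $A_{f_n}'$ take values in $[-1,1]$ and converge to $A_f'$ pointwise on $(0,1)$, hence uniformly. With $t=\log u/\log(uv)$, we have
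\[
\partial_1C=\frac Cu\{A(t)+(1-t)A'(t)\},\qquad \partial_2C=\frac Cv\{A(t)-tA'(t)\},
\]
and compact convergence of the partial derivatives follows.
\end{remark}

The model of Proposition~\ref{prop:tilt} admits rates in every dimension, with no condition on the variation.

\begin{theorem}\label{thm:splines}
For each $d\ge2$ and $K>0$ there are $c_1,c_2>0$ such that all $p,q\in\cP$ with $\|p\|_\infty,\|q\|_\infty\le K$ satisfy
\[
c_1\|p-q\|_{L^1(\sigma)}^2\ \le\ \TV(C^p,C^q)\ \le\ c_2\|p-q\|_{L^1(\sigma)}.
\]
In particular, a uniformly bounded sequence in $\cP$ converges in $L^2(\sigma)$ if and only if its copulas converge in TVD.
\end{theorem}

\subsubsection{Expressiveness}

Let $\cS$ be a linear space of continuous functions on $\Delta$ that contains $\cL$ and is dense for the supremum norm. One example is the space of tensor-product cubic splines in $w_1,\dots,w_{d-1}$ with dyadic knots.

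\begin{theorem}\label{thm:closure}
For every $d\ge2$, the closure of $\{C^p:p\in\cS\cap\cP\}$ in TVD is the set of absolutely continuous $d$-variate EVCs. For $d=2$, the same is true of the family of all $C_f$ with $f=e^p/\int_0^1e^p$, where $p$ is a zero-integral cubic spline with arbitrary knots.
\end{theorem}

\section{Results}\label{sec:results}

Three families show how accurate the constants are. In each of them $d$ is fixed and $\varepsilon\downarrow0$. The first two give the optimality claims of Theorem~\ref{thm:main}, and the third gives those of Corollary~\ref{cor:spectral}.

\begin{example}[The harmonic factor]\label{ex:upper}
For $\varepsilon\in(0,1)$, let $C_\varepsilon$ be the EVC with
\[
\ell(y)=\max(y_1,\varepsilon y_2,\dots,\varepsilon y_d)+(1-\varepsilon)\sum_{j\ge2}y_j.
\]
Then $\rho(C_\varepsilon,C_{\varepsilon+\varepsilon^2})=\varepsilon+d\varepsilon^2$, while $\TV(C_\varepsilon,C_{\varepsilon+\varepsilon^2})\ge\kappa_{d-1}\varepsilon+o(\varepsilon)$.
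\end{example}

\begin{example}[The factor $1/d$]\label{ex:lower}
Let $C$ be the Marshall--Olkin copula with
\[
\ell(y)=\Bigl(1-\frac\varepsilon2\Bigr)\sum_jy_j+\varepsilon\,2^{1-d}\sum_{|S|\text{ odd}}\max_{j\in S}y_j,
\]
where $S\subset\{1,\dots,d\}$. Define $\tC$ in the same way from the non-empty sets of even size. Then $\rho(C,\tC)=\varepsilon$, while $\TV(C,\tC)\le\varepsilon/\{(1-\varepsilon/2)d\}$.
\end{example}

\begin{example}[The spectral bounds]\label{ex:spectral}
Let $\ell(y)=\max(y_1,y_2)+\sum_{j\ge3}y_j$ and $\tilde\ell(y)=(1-\varepsilon)\ell(y)+\varepsilon\sum_jy_j$. Both bounds in Corollary~\ref{cor:spectral} equal $2\varepsilon$, while $\TV(C,\tC)\ge2\varepsilon/(1+\varepsilon)$.
\end{example}

\section{Discussion}\label{sec:discussion}

The spline copulas of~\cite{FS} all have $A'(0^+)=-1$ and $A'(1^-)=1$, which is listed there as a limitation. Theorem~\ref{thm:closure} shows that this causes no loss in TVD as the knots are refined. The reason is visible in~\eqref{eq:bivariate}: the weight vanishes at both endpoints, so an atom there can be replaced by nearby mass. Thus the independence copula is a TVD limit of spline models, although its spectral measure is singular with respect to all of theirs. A singular component of the copula is the only obstruction.

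The lower bounds also apply to fitted models. If an estimator is itself an EVC, any error bound in TVD passes through~\eqref{eq:margins}, at the same rate, to the weighted spectral measures of all its margins.

The proof of Theorem~\ref{thm:main} uses no copula densities. It writes the law of a censored observation as an exponential in an algebra of measures. This adapts the operator method used by Le Cam~\cite{LeC} for Poisson approximation, with the minimum in place of the sum. The jump operator behind it also appears in~\cite{CD2}. The additional ingredient is that homogeneity relates all censoring levels. High levels give the upper bound, and a level of order $1/(\theta+\tilde\theta)$ gives the lower one.

We have not found the exact best constants in~\eqref{eq:main}. We do not claim that the constants in~\eqref{eq:margins} or Theorem~\ref{thm:williamson}, or the exponent $2$ in Theorem~\ref{thm:splines}, are optimal. The numerical fitting of $C^p$ is not studied here.

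\section{Conclusions}\label{sec:conclusions}

In every dimension, the map from an EVC to its censored exponent measure is bi-Lipschitz for total variation. The best constants in the two directions have orders $d$ and $\log d$. This turns the sufficient condition of~\cite{FS} into an equivalence in a stronger metric, supplies rates, and yields an analogous result beyond two dimensions.

\appendix
\section{Proofs}\label{sec:proofs}

For finite signed measures $\mu,\nu$ on $(0,\infty)^d$, let $\mu*\nu$ be the image of $\mu\otimes\nu$ under $(x,z)\mapsto x\wedge z$. Then $\|\mu*\nu\|\le\|\mu\|\,\|\nu\|$. For fixed $y\in(0,\infty)^d$, the finite signed measures on $(0,y]=\prod_j(0,y_j]$ form a commutative Banach algebra under $*$. Its unit is the Dirac mass $\delta_y$. Define
\[
Q^y=\int(\delta_{z\wedge y}-\delta_y)\,\Lambda(dz),\qquad \rho_y=\tfrac12\|Q^y-\tQ^y\|.
\]
Integrals of measures are understood setwise. By~\eqref{eq:lambda}, the integrand vanishes outside a set of $\Lambda$-measure $\ell(y)$. So $Q^y$ is a finite signed measure on $(0,y]$ with total mass zero. Replacing a set by its complement if needed, we get
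\begin{equation}\label{eq:setwise}
\rho_y=\sup\bigl\{|Q^y(B)-\tQ^y(B)|:\ B\subset(0,y]\setminus\{y\}\bigr\}.
\end{equation}
In particular, $\rho_{\one}=\rho(C,\tC)$.

For $s\in[0,1]$, let $Y^{(s)}$ be the vector $Y$ attached to the spectral measure $sH+(1-s)\tH$. Let $Y^*$ follow the mixture of these laws with $s$ uniform on $[0,1]$. Each $Y_j^*$ is standard exponential.

\begin{lemma}\label{lem:key}
The function $y\mapsto\rho_y$ is non-decreasing, continuous and homogeneous of degree one. For all $y\in(0,\infty)^d$,
\begin{equation}\label{eq:identity}
\operatorname{law}(Y\wedge y)-\operatorname{law}(\widetilde Y\wedge y)=(Q^y-\tQ^y)*\operatorname{law}(Y^*\wedge y).
\end{equation}
Moreover,
\begin{equation}\label{eq:average}
\TV(C,\tC)\le\E\,\rho_{Y^*}.
\end{equation}
\end{lemma}

\begin{proof}
If $x\le y$, then $\delta_x*Q^y=Q^x$, so $\rho_x\le\rho_y$. By~\eqref{eq:lambda}, $Q^{ty}$ is $t$ times the image of $Q^y$ under multiplication by $t$, so $\rho_{ty}=t\rho_y$. These two properties imply continuity.

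The Poisson points $z$ with $z\wedge y\ne y$ have intensity of total mass $\ell(y)$. After censoring at $y$, their intensity is $\Gamma^y=Q^y+\ell(y)\delta_y$. Conditioning on their number gives
\[
\operatorname{law}(Y\wedge y)=e^{-\ell(y)}\sum_{k\ge0}\frac{(\Gamma^y)^{*k}}{k!}=\exp(Q^y),
\]
where the exponential is taken in the algebra. As $Q^y$ is linear in $H$, the law of $Y^{(s)}\wedge y$ is $\exp(sQ^y+(1-s)\tQ^y)$. By commutativity, its derivative in $s$ is
\[
(Q^y-\tQ^y)*\exp\bigl(sQ^y+(1-s)\tQ^y\bigr).
\]
Integrating over $s\in[0,1]$ proves~\eqref{eq:identity}.

The right side of~\eqref{eq:identity} equals $\E[Q^{Y^*\wedge y}-\tQ^{Y^*\wedge y}]$. Its norm is at most $2\E\rho_{Y^*\wedge y}\le2\E\rho_{Y^*}$. Take $y=t\one$. Since $\PP(Y\wedge t\one\ne Y)\le de^{-t}$, and likewise for $\widetilde Y$, we obtain $\TV(C,\tC)\le\E\rho_{Y^*}+2de^{-t}$. Now let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
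Write $\rho=\rho(C,\tC)$. By Lemma~\ref{lem:key}, $\rho_y\le\rho\max_jy_j$. Multivariate extreme-value distributions are associated~\cite{MO}, meaning that increasing events are non-negatively correlated. Applied to the events $\{e^{-Y^{(s)}_j}\ge e^{-t}\}$, this gives $\PP(\max_jY_j^{(s)}\le t)\ge(1-e^{-t})^d$ for all $s$. Hence
\[
\E\max_jY_j^*\le\int_0^\infty\{1-(1-e^{-t})^d\}\,dt=\kappa_d,
\]
and the upper bound follows from~\eqref{eq:average}.

For the lower bound, take $y=t\one$ with $t=2/\{3(\theta+\tilde\theta)\}$. Put $\nu=Q^y-\tQ^y$, so that $\|\nu\|=2t\rho$. By Jensen's inequality, the law of $Y^*\wedge y$ has an atom at $y$ of mass
\[
\alpha=\int_0^1e^{-t\{s\theta+(1-s)\tilde\theta\}}\,ds\ge e^{-1/3}.
\]
Write this law as $\alpha\delta_y+\mu$, where $\|\mu\|=1-\alpha$. Censoring does not increase the TVD, and $\delta_y$ is the unit of the algebra. So~\eqref{eq:identity} gives
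\[
\TV(C,\tC)\ge\tfrac12\|\alpha\nu+\nu*\mu\|\ge\tfrac12(2\alpha-1)\|\nu\|\ge(2e^{-1/3}-1)\,t\rho.
\]
Since $2e^{-1/3}-1=0.433\ldots>3/7$ and $\theta,\tilde\theta\le d$, this proves~\eqref{eq:main}. The optimality claims follow from Examples~\ref{ex:upper} and~\ref{ex:lower}, which are verified below.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Fix $y$. We have $Q^y=\int q_w\,H(dw)$, where
\[
q_w=\int_0^\infty(\delta_{(r/w)\wedge y}-\delta_y)\,dr.
\]
If $y\notin B$, then $0\le q_w(B)\le\max_jw_jy_j\le w\cdot y$. The positive and negative parts of $H-\tH$ give the same integral to $w\cdot y$. Therefore~\eqref{eq:setwise} yields
\[
\rho_y\le\frac12\int w\cdot y\ |H-\tH|(dw).
\]
The first bound follows from~\eqref{eq:average}, because $\E(w\cdot Y^*)=1$.

Let $e_1,\dots,e_d$ be the vertices of $\Delta$. The moment constraints also give
\[
Q^y-\tQ^y=\int\Bigl(q_w-\sum_jw_jq_{e_j}\Bigr)(H-\tH)(dw).
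\]
Let $y^{j,r}$ be $y$ with its $j$th coordinate replaced by $(r/w_j)\wedge y_j$. A change of variable shows that
\[
q_w-\sum_jw_jq_{e_j}=\int_0^\infty\Bigl\{\delta_{(r/w)\wedge y}-\delta_y-\sum_j(\delta_{y^{j,r}}-\delta_y)\Bigr\}dr.
\]
Let $N=\#\{j:r<w_jy_j\}$. The integrand is zero if $N\le1$. Otherwise its norm is at most $1+N+(N-1)\le4(N-1)$. Let $i(w)$ be the first index at which $w$ is maximal. In both cases the norm is at most $4\,\#\{j\ne i(w):r<w_jy_j\}$. Hence
\[
\rho_y\le2\int\sum_{j\ne i(w)}w_jy_j\ |H-\tH|(dw),
\]
and~\eqref{eq:average} gives the second bound. Optimality follows from Example~\ref{ex:spectral}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margins}]
For $J\ne\emptyset$, let $\Lambda_J$ be the image of $\Lambda$ under $z\mapsto z_J$, restricted to $(0,\infty)^J$. It is the restriction to that set of the exponent measure of the $J$-margin. If $|J|=1$, it is Lebesgue measure. If $|J|\ge2$, the map $(r,w)\mapsto r/w$ is a homeomorphism from $(0,\infty)$ times the relative interior of $\Delta_J$ onto $(0,\infty)^J$. Thus
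\begin{equation}\label{eq:box}
|\Lambda_J-\widetilde\Lambda_J|\{z_J<y_J\}=\int_{\Delta_J}\min_{j\in J}(w_jy_j)\ |H_J-\tH_J|(dw).
\end{equation}
On $(0,1)^J$, the censored exponent measure of the margin $C_J$ equals $\Lambda_J$. Taking $y=\one$ in~\eqref{eq:box} shows that $\rho(C_J,\tC_J)\ge D_J/2$. Theorem~\ref{thm:main} in dimension $|J|$ now gives
\[
\TV(C,\tC)\ge\TV(C_J,\tC_J)\ge\frac{D_J}{14|J|}.
\]

For the upper bound, expand the product
\[
\delta_{z\wedge y}=\bigotimes_j\bigl\{\delta_{y_j}+1_{\{z_j<y_j\}}(\delta_{z_j}-\delta_{y_j})\bigr\}
\]
to obtain
\[
Q^y=\sum_{J\ne\emptyset}\int_{\{z_J<y_J\}}\ \bigotimes_{j\in J}(\delta_{z_j}-\delta_{y_j})\otimes\bigotimes_{j\notin J}\delta_{y_j}\ \Lambda_J(dz_J).
\]
The terms with $|J|=1$ cancel in $Q^y-\tQ^y$, and the integrand indexed by $J$ has norm $2^{|J|}$. So $\rho_y$ is at most the sum over $|J|\ge2$ of $2^{|J|-1}$ times~\eqref{eq:box}. Apply~\eqref{eq:average} and $\E\min_{j\in J}(w_jY_j^*)\le\min_{j\in J}w_j$ to get~\eqref{eq:margins}.

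For the convergence criterion, let $K_\varepsilon=\{w\in\Delta_J:\min_jw_j\ge\varepsilon\}$. Since $H_J$ and $\tH_J$ have mass $|J|$,
\[
\varepsilon\,|H_J-\tH_J|(K_\varepsilon)\le D_J\le|H_J-\tH_J|(K_\varepsilon)+2|J|\varepsilon.
\]
Each compact subset of the relative interior lies in some $K_\varepsilon$, so the criterion follows. Finally,~\eqref{eq:bivariate} is~\eqref{eq:margins} with $d=2$.
\end{proof}

\begin{proof}[Proof of Examples~\ref{ex:upper}--\ref{ex:spectral}]
\emph{Example~\ref{ex:upper}.} The censored exponent measure of $C_\varepsilon$ is the sum of three parts:
\begin{itemize}
\item the image of Lebesgue measure on $(0,\varepsilon)$ under $r\mapsto(r,r/\varepsilon,\dots,r/\varepsilon)$;
\item the image of Lebesgue measure on $[\varepsilon,1)$ under $r\mapsto(r,1,\dots,1)$;
\item $1-\varepsilon$ times Lebesgue measure on each of the other $d-1$ edges of the cube ending at $\one$.
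\end{itemize}
Let $\varepsilon'=\varepsilon+\varepsilon^2$, and subtract the measure for $\varepsilon'$ from that for $\varepsilon$. The positive part of the difference has mass $\varepsilon+d\varepsilon^2$, and the negative part has mass $\varepsilon'$. So $\rho=\varepsilon+d\varepsilon^2$.

Under $C_\varepsilon$ we may take $Y_1=E_1$ and $Y_j=\min\{E_1/\varepsilon,E_j/(1-\varepsilon)\}$ for $j\ge2$, with independent standard exponentials $E_j$. Put $M=\max_{j\ge2}E_j$, so that $\E M=\kappa_{d-1}$. The event $\{Y_j=Y_1/\varepsilon\text{ for some }j\ge2\}$ has probability
\[
1-\E e^{-\varepsilon M/(1-\varepsilon)}=\kappa_{d-1}\varepsilon+o(\varepsilon).
\]
Under $C_{\varepsilon'}$ the same event has probability zero.

\emph{Example~\ref{ex:lower}.} Each index lies in $2^{d-2}$ odd sets and $2^{d-2}$ even sets, so both models satisfy the moment constraints. Let $z^{S,r}$ equal $r$ on $S$ and $\infty$ elsewhere. Since $\sum_S(-1)^{|S|}=0$, where the empty set is included,
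\[
\tQ^y-Q^y=\varepsilon\,2^{1-d}\int_0^\infty\sum_S(-1)^{|S|}\delta_{z^{S,r}\wedge y}\,dr
=\varepsilon\,2^{1-d}\int_0^{\min_jy_j}\bigotimes_j(\delta_{y_j}-\delta_r)\,dr.
\]
The $2^d$ terms of the product live on disjoint relatively open faces of $(0,y]$. Hence $\rho_y=\varepsilon\min_jy_j$, and $\rho(C,\tC)=\varepsilon$. Each $\min_jY_j^{(s)}$ is exponential with rate at least $(1-\varepsilon/2)d$. The claim follows from~\eqref{eq:average}.

\emph{Example~\ref{ex:spectral}.} Here $H-\tH=\varepsilon(2\delta_{(e_1+e_2)/2}-\delta_{e_1}-\delta_{e_2})$, so both bounds equal $2\varepsilon$. We have $Y_1=Y_2$ almost surely. Under $\tC$, equality occurs when a common exponential shock of rate $1-\varepsilon$ precedes two independent ones of rate $\varepsilon$. This has probability $(1-\varepsilon)/(1+\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:williamson}]
Let $F$ be the distribution function of $f$, and put
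\[
a_f(x)=\tau_f'(x)=\frac12\Bigl(1+\int_x^1\frac{f(r)}r\,dr\Bigr),\qquad b_f=\frac1{a_f}.
\]
On $(0,1]$, the function $b_f$ is non-decreasing and locally absolutely continuous, with values in $(0,2]$. We extend it to $0$ by continuity. Direct calculation gives
\begin{equation}\label{eq:basic}
b_f'=\frac{fb_f^2}{2x}\ \text{ a.e.},\qquad \tau_f=xa_f+\frac F2,\qquad \xi_f'=b_f\circ\xi_f.
\end{equation}
The operator $T_fu=(u\circ\xi_f)\,\xi_f'$ is a linear isometry of $L^1(0,1)$. By~\eqref{eq:basic}, the measure $A_f''$ has on $(0,1)$ the density
\begin{equation}\label{eq:eta}
\eta_f=T_f(b_f')=\frac{(\xi_f')^2}{2\xi_f}\,T_ff.
\end{equation}
For a second pdf $g$, put $\epsilon=\|f-g\|_1$. Fubini's theorem and $b_f,b_g\le2$ give
\begin{equation}\label{eq:estimates}
\|\tau_f-\tau_g\|_\infty\le\|a_f-a_g\|_1\le\epsilon/2,\qquad \|b_f-b_g\|_1\le2\epsilon.
\end{equation}

(i) Either convergence implies $\xi_{f_n}\to\xi_f$ pointwise. For the copulas this follows from $A_{f_n}\to A_f$. For the pdfs it follows from~\eqref{eq:estimates}, because each $\xi$ is $2$-Lipschitz. We may therefore assume this pointwise convergence.

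The functions $\xi_{f_n}$ and $\xi_f$ are convex and differentiable on $(0,1)$. So both they and their derivatives converge uniformly on compact subsets of $(0,1)$~\cite[Theorems 10.8 and 25.7]{Roc}. On such sets, $\xi_f$ and $\xi_f'$ are bounded away from zero. By Corollary~\ref{cor:margins} and~\eqref{eq:eta},
\[
\TV(C_{f_n},C_f)\to0\iff\eta_{f_n}\to\eta_f\text{ in }L^1_{\rm loc}(0,1)\iff T_{f_n}f_n\to T_ff\text{ in }L^1_{\rm loc}(0,1).
\]
The last functions are pdfs, so their local convergence is equivalent to convergence in $L^1(0,1)$.

For continuous $u$ on $[0,1]$, bounded convergence gives $T_{f_n}u\to T_fu$ in $L^1$. As the operators are isometries, this extends to all $u\in L^1$. Finally,
\[
\bigl|\,\|T_{f_n}f_n-T_ff\|_1-\|f_n-f\|_1\bigr|\le\|T_{f_n}f-T_ff\|_1\to0,
\]
which proves (i).

(ii) Note that $V\ge1$ and $F(x)/x\le V$. Put $\varphi_f=\tau_fb_f'$, so that $t\,\eta_f(t)=T_f\varphi_f(t)$. By~\eqref{eq:basic}, we may take
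\[
\varphi_f=\frac{fb_f}2+\frac F{4x}\,fb_f^2.
\]
With $G$ the distribution function of $g$,
\[
\varphi_g-\varphi_f=\frac{gb_g-fb_f}2+\frac{(G-F)\,b_g'}2+\frac F{4x}\,(gb_g^2-fb_f^2).
\]
Use~\eqref{eq:estimates}, $\|G-F\|_\infty\le\epsilon/2$ and $\int b_g'\le2$. The three terms have $L^1$ norms at most $(1+V)\epsilon$, $\epsilon/2$ and $(V+2V^2)\epsilon$, respectively. Thus
\begin{equation}\label{eq:phi}
\|\varphi_f-\varphi_g\|_1\le6V^2\epsilon.
\end{equation}

The norm $\|u\|_*=\sup|u|+\var u$ is submultiplicative. We have $\|b_f\|_*\le4$, and the function $F(x)/x=\int_0^1f(sx)\,ds$ has norm at most $V$. Hence $\|\varphi_f\|_*\le2V+4V^2\le6V^2$.

Every $u$ of bounded variation satisfies
\begin{equation}\label{eq:shift}
\|u\circ\xi_f-u\circ\xi_g\|_1\le\|\tau_f-\tau_g\|_\infty\var u\le\frac\epsilon2\var u.
\end{equation}
Indeed, for $u=1_{[c,1]}$ the left side is $|\tau_f(c)-\tau_g(c)|$. Outside a countable set, a general $u$ is a constant plus an integral of such indicators against a signed measure of norm at most $\var u$. Applying~\eqref{eq:shift} to $b_f$ and changing variables,
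\[
\|\xi_f'-\xi_g'\|_1\le\|b_f\circ\xi_f-b_f\circ\xi_g\|_1+\int_0^1|b_f-b_g|\,a_g\,dx
\le\epsilon+\int_0^1b_f|a_f-a_g|\,dx\le2\epsilon.
\]
Together with~\eqref{eq:shift} and $\xi_f'\le2$, this gives
\[
\|T_fu-T_gu\|_1\le\epsilon\var u+2\epsilon\sup|u|\le2\epsilon\|u\|_*.
\]
Taking $u=\varphi_f$ and using~\eqref{eq:phi},
\[
\int_0^1t\,|\eta_f-\eta_g|\,dt\le\|T_f\varphi_f-T_g\varphi_f\|_1+\|\varphi_f-\varphi_g\|_1\le18V^2\epsilon.
\]
The upper bound in~\eqref{eq:bivariate} completes the proof.
\end{proof}

In the remaining proofs, $\pi u$ denotes the unique element of $\cL$ with $\int(u-\pi u)L\,d\sigma=0$ for all $L\in\cL$. Since $\cL$ is a finite-dimensional space of bounded functions, $\pi$ is a bounded operator from $L^1(\sigma)$ to $L^\infty(\sigma)$.

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
The function $\Phi_p$ is finite and smooth. In the coordinates $\lambda$, its Hessian $\int ww^\top e^{p+L}\,d\sigma$ is positive definite. From $e^x\ge\max(2x,0)$ we get
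\begin{equation}\label{eq:coercive}
e^{p+L}-L\ge|L|-2|p|.
\end{equation}
So $\Phi_p$ is coercive, and its only critical point is its minimizer. The critical point equations read $\int w_je^{p+L}\,d\sigma=\int w_j\,d\sigma=1$, which are the moment constraints.

We recover $p$ as $\log h_p-\pi\log h_p$. Conversely, let $h$ be a spectral density with integrable logarithm. Then $p=\log h-\pi\log h$ lies in $\cP$, and $h_p=h$ by uniqueness. Smoothness follows from the implicit function theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:splines}]
Norms refer to $\sigma$, and implied constants depend only on $d$ and $K$. By~\eqref{eq:coercive} and $\Phi_p(L_p)\le\Phi_p(0)$, we have $\|L_p\|_1\le d(e^K+2K)$. All norms on $\cL$ are equivalent. Hence there is $B=B(d,K)$ with $B^{-1}\le h_p,h_q\le B$.

Put $v=p-q$ and $L=L_p-L_q$. Then $h_p-h_q=k\,(v+L)$, where $k=\int_0^1h_p^sh_q^{1-s}\,ds$ takes values in $[B^{-1},B]$. The moment constraints give $\int k(v+L)L\,d\sigma=0$, so
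\[
\|L\|_\infty^2\lesssim\int kL^2\,d\sigma=-\int kvL\,d\sigma\lesssim\|v\|_1\|L\|_\infty.
\]
Thus $\|v+L\|_1\lesssim\|v\|_1$. Conversely, $L=\pi(v+L)$ implies $\|v\|_1\lesssim\|v+L\|_1$. Therefore $m=\|h_p-h_q\|_1$ is bounded above and below by positive multiples of $\|p-q\|_1$.

Corollary~\ref{cor:spectral} gives $\TV(C^p,C^q)\le m/2$. For the other direction, $\sigma\{\min_jw_j<\varepsilon\}\le d^3\varepsilon$, so
\[
D_{\{1,\dots,d\}}\ge\varepsilon(m-Bd^3\varepsilon).
\]
With $\varepsilon=m/(2Bd^3)$, Corollary~\ref{cor:margins} gives $\TV(C^p,C^q)\ge m^2/(56Bd^4)$.

The set $\{p\in\cP:\|p\|_\infty\le K\}$ is complete in $L^1$, and on it $L^1$ and $L^2$ convergence coincide. The two inequalities therefore give the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
We use~\cite[Proposition 2.1]{DEO}, written on our scale. It states that the following are equivalent:
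\begin{itemize}
\item $C$ is absolutely continuous;
\item $H$ has a Lebesgue density on the relative interior of every face of $\Delta$, with atoms allowed at the vertices;
\item for every $J\ne\emptyset$, the restriction of $\Lambda$ to $\{z:z_j<\infty\iff j\in J\}$ has a Lebesgue density in $z_J$.
\end{itemize}
In particular, all $C^p$ are absolutely continuous, and so are all $C_f$ by~\eqref{eq:eta}. A TVD limit preserves absolute continuity. It also preserves the identity $C(u^t)=C(u)^t$ for $t>0$, which characterizes EVCs. It remains to approximate a given absolutely continuous EVC $C$.

\emph{Step 1: moving mass off the faces.} Write $Y=\min_ir_i/w_i$, where the $(r_i,w_i)$ are Poisson points with intensity $dr\otimes H$. Take independent uniform variables $U_{ij}$ on $(0,1)$, and put
\[
v_{ij}=w_{ij}+\varepsilon U_{ij}1_{\{w_{ij}=0\}},\qquad Y^\varepsilon=\min_ir_i/v_i,\qquad c_j=1+\tfrac\varepsilon2H\{w_j=0\}.
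\]
The Poisson points $c\,r_i/v_i$ have a homogeneous intensity with Lebesgue margins. So $cY^\varepsilon$ is the vector attached to an EVC $C^{(\varepsilon)}$.

This intensity is concentrated on $(0,\infty)^d$ and is absolutely continuous. Indeed, consider the points for which $w$ has support $J$. Their coordinates $z_J=r/w_J$ have an absolutely continuous intensity and determine $r=1/\sum_{j\in J}z_j^{-1}$. Given $z_J$, the remaining coordinates $r/(\varepsilon U_j)$ have a joint density. Hence $C^{(\varepsilon)}$ has a spectral density.

As $\varepsilon\downarrow0$,
\[
\PP(Y^\varepsilon\ne Y)\le\PP\bigl(\min_ir_i<\varepsilon\max_jY_j\bigr)\to0.
\]
Also $cY\to Y$ in TVD, since $Y$ has a density and dilations are continuous in $L^1$. Thus $C^{(\varepsilon)}\to C$ in TVD. We may now assume that $H=h\sigma$.

\emph{Step 2: smoothing the density.} By Corollary~\ref{cor:spectral}, it suffices to approximate $h$ in $L^1(\sigma)$ by spectral densities. Replacing $h$ by $(1-\varepsilon)h+\varepsilon$, we may assume that $h\ge\varepsilon>0$. Choose continuous $g_n\ge\varepsilon$ with $g_n\to h$ in $L^1(\sigma)$. Then $\pi(h-g_n)\to0$ uniformly. For large $n$, the functions $g_n+\pi(h-g_n)$ are positive continuous spectral densities, and they converge to $h$. So we may assume that $h$ is positive and continuous on $\Delta$.

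\emph{Step 3: zero-moment splines.} Now $h=h_p$ with $p\in\cP$ continuous. Choose $s_n\in\cS$ converging uniformly to $p$. Then $p_n=s_n-\pi s_n$ lies in $\cS\cap\cP$ and also converges uniformly to $p$. Theorem~\ref{thm:splines} gives $C^{p_n}\to C$ in TVD.

\emph{Step 4: the bivariate model.} Let $d=2$, with $h$ as at the end of Step 2. Then $\xi(t)=t+A(t)-1$ is a twice continuously differentiable increasing bijection of $[0,1]$, with $\xi''>0$, $\xi'(0)=0$ and $\xi'(1)=2$. Put $\tau=\xi^{-1}$ and $f(x)=-2x\tau''(x)\ge0$ for $x\in(0,1]$. Since $\tau'(1)=1/2$,
\[
\int_x^1\frac{f(r)}r\,dr=2\tau'(x)-1.
\]
Integrating over $x$ gives $\int_0^1f=1$. The same identity gives $\tau_f=\tau$, so $C=C_f$.

Positive continuous pdfs are dense in $L^1$ among all pdfs, and their logarithms are uniform limits of cubic splines. Subtracting a constant from a spline $p$ does not change $e^p/\int_0^1e^p$. So $f$ is an $L^1$ limit of pdfs built from zero-integral cubic splines, and Theorem~\ref{thm:williamson}(i) finishes the proof.
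\end{proof}

\end{document}
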